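# Partial identification at polynomial cost

Claude

*Autonomous unpublished manuscript*

**Abstract** A partial identification (PID) graph gives each of $k$ binary vectors a few coordinates by which to recognize it, and records which other vectors pass for it. The cost of the graph bounds how much errors grow when a distribution on the vectors is reassembled from local statistics. Wigderson and Yehudayoff achieved cost $k^{\log k}$ with logarithmic width, and showed that polynomial cost is impossible in general. We ask which populations admit polynomial cost, and show that forbidding any one sub-pattern is enough. A population of VC dimension $d$, Littlestone dimension $L$ and dual VC dimension $d^*$ has a PID graph of width $\tilde O(d^3)$, depth at most $\min\{2L,\log k\}$ and cost $k^{O(d^*)}$, with absolute constants. The cost bound is tight: at VC dimension $d$ the worst-case cost is $k^{\Theta(2^d)}$. We also determine the trade-off between width and depth, including its leading constant, and show that polynomial cost is already possible at width $O(d^2)$. As an application, unknown populations of bounded VC dimension can be recovered in polynomial time even when the signal in each coordinate is inverse polynomial.

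**Keywords** Partial identification · Population recovery · VC dimension · Teaching

## 1 Introduction

A short description of an individual may fit several other individuals as well. Wigderson and Yehudayoff (2016) showed how to do statistics in spite of this: count everyone who fits the description, and subtract the estimated counts of the imposters. Those estimates come from subtractions of their own, so an error is passed along every chain of imposters. The method is efficient when descriptions are short and chains are few.

Their analysis uses only the size of the population. In this work we study how its structure limits the chains.

**A roadmap** Section 1.1 poses the question and answers it. Section 1.2 gives the consequence for recovery, Sect. 1.3 describes the ideas of the proofs, and Sect. 1.4 discusses earlier work.

### 1.1 Structured populations

Consider a survey in which each type of respondent is a point in $\mathbb R^3$, and each question asks whether the point lies in some halfspace. Neither the points nor the halfspaces are known. There may be very many types, and singling out one of them may take very many questions. Yet no four questions receive all sixteen combinations of answers. Does a restriction of this kind make partial identification cheap?

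#### 1.1.1 Definitions and results

A *population* is a set $V\subseteq\{0,1\}^n$ of size $k\ge2$. Logarithms are in base 2. For $S\subseteq[n]$, let $v[S]$ be the restriction of $v$ to $S$, and let
$$I(v,S)=\{u\in V: u[S]=v[S]\}.$$
A *PID graph* $G$ consists of a set $S_v\subseteq[n]$ for each $v\in V$, with an edge from $v$ to each *imposter* $u\in I(v,S_v)\setminus\{v\}$. It must be acyclic. Its *width* is $\max_v|S_v|$, its *depth* is the length of its longest path, and its *cost* is the largest number of paths that start at one vertex.

We use three standard dimensions of $V$.

- The *VC dimension* $d$ is the largest number of coordinates on which $V$ shows all patterns.
- The *dual VC dimension* $d^*$ is the VC dimension of the transposed matrix, or 1 if that is 0. Always $d^*<2^{d+1}$ (Assouad 1983).
- The *Littlestone dimension* $L$ is the largest height of a complete binary decision tree, querying coordinates, in which every leaf is reached by a vector of $V$. Always $d\le L\le\log k$.

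Each dimension turns out to control one parameter of the graph.

**Theorem 1.1** *Every population has a PID graph $G$ with*
$$\mathsf{width}(G)\le O\big(\min\{\log k,\ d^3\log^3(2d)\}\big),\qquad \mathsf{depth}(G)\le\min\{\log k,\ 2L\},\qquad \mathsf{cost}(G)\le k^{O(d^*)}.$$
*The implied constants are absolute.*

A family of populations that is closed under deleting vectors and coordinates either has bounded VC dimension or contains all populations. So every such family, except the family of all populations, has constant width and polynomial cost.

The exponent of the cost may be exponential in $d$. This is unavoidable, even if much longer PIDs are allowed.

**Proposition 1.2** *For every $d\ge1$ there are $\gamma>0$ and arbitrarily large populations of VC dimension at most $d$ in which every PID graph of width at most $k^\gamma$ has cost at least $k^{2^d/6}\ge k^{d^*/12}$.*

For depth we can determine the leading constant as well.

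**Theorem 1.3** *For every integer $M\ge16$, every population has a PID graph of width $O(d^3M\log^4(dM))$ and depth at most*
$$\frac{\min\{\log k,\ L\log M\}}{\log M-3}.$$

Thus for fixed $d$, width $w$ gives depth at most $(1+o(1))\min\{\log k/\log w,\ L\}$ as $w\to\infty$. The first part of the next proposition matches this. The second shows that the mere existence of a narrow PID graph does not imply such a bound.

**Proposition 1.4** *Let $w\ge1$.*

1. *There are arbitrarily large populations of VC dimension 1 in which every PID graph of width at most $w$ has depth at least $\max\{L,\ (\log k-1)/\log(w+1)\}$.*
2. *For every large $k$ there is a population that has a PID graph of width 1, but in which every PID graph of width at most $w$ has depth $\Omega(k/(2^ww\log k))$.*

Finally, the width can be made quadratic at the price of a larger exponent. Quadratic width is needed in general for a PID graph to exist at all (see Sect. 1.4).

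**Theorem 1.5** *Every population has a PID graph of width $O(d^2)$ and cost at most $k^{2^{O(d^2)}}$.*

### 1.2 Recovery from faint samples

Let $\pi$ be an unknown distribution on an unknown population. A *lossy* sample is a draw from $\pi$ in which each coordinate is shown with probability $\mu$ and is otherwise erased. A *noisy* sample is a draw in which each coordinate is flipped with probability $(1-\nu)/2$. The erasures and flips are independent of the draw.

For general populations, polynomial-time recovery is impossible once $\mu$ or $\nu$ tends to zero (Wigderson and Yehudayoff 2016). Bounded VC dimension removes this barrier.

**Theorem 1.6** *Fix $d$. If the support of $\pi$ has VC dimension at most $d$, then with probability $0.99$ one can recover $\pi$ to within $\alpha$ in every entry, in time $\mathsf{poly}(n,1/\alpha,1/\mu)$ from lossy samples and $\mathsf{poly}(n,1/\alpha,1/\nu)$ from noisy samples. Here $\mu$ or $\nu$ is known, and the erasures or flips need only be $w$-wise independent, for some $w=O(d^3\log^3(2d))$.*

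### 1.3 Descending with a short memory

Suppose some vector is expensive under every choice of narrow PIDs. Then in any narrow window its imposters are almost as expensive in total. We show that one of them can be separated from most of the population, by a factor that pays for the drop in cost. We move to that imposter, remember the separating coordinates, and repeat. The population can shrink only by a factor of $k$, and this bounds the original cost.

This descent remembers $O(\log k)$ coordinates. To make the width independent of $k$ we have to forget, and there are two ways to do so. The first replaces the remembered coordinates by a small net. This is always possible, but each use loses a fraction of the history. The second is an exact exchange, which loses nothing. It is possible only when the vectors in the current window are about as rich in patterns as the whole population.

We interleave the two. When the window is poor in patterns, we advance by induction on richness. When it is rich, we exchange. The nets are scheduled so that their total loss is small, however long the descent is.

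### 1.4 Discussion and related work

**Partial identification** Wigderson and Yehudayoff (2016) proved that width and depth $\log k$, and hence cost $k^{\log k}$, are always possible. They also showed that Hamming balls can force cost $k^{\Omega(\log\log k)}$ at logarithmic width. Vectors of weight at most $R$ have $d^*\le1+\log R$, so Theorem 1.1 gives the matching bound $k^{O(\log\log k)}$ for their example.

**Teaching** The least width of a PID graph is the recursive teaching dimension of Zilles et al. (2011). Moran et al. (2015) noted the connection and proved the bound $O(d2^d\log\log k)$. Chen et al. (2016) removed the dependence on $k$, and Hu et al. (2017) reached $O(d^2)$. Recent preprints give quadratic lower bounds (arXiv:2612.20212; see also arXiv:2612.23478), and upper bounds in terms of both $d$ and $L$ (arXiv:2612.25536).

These are bounds on width. By themselves they leave only the trivial bounds of $k$ on depth and $2^k$ on cost. To our knowledge, cost has not been studied as a function of any of these dimensions.

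**Recovery** Population recovery was introduced by Dvir et al. (2012). For constant $\mu$ it takes polynomial time (Moitra and Saks 2013), and Polyanskiy et al. (2017) found the sample complexity up to logarithmic factors. For constant $\nu$, De et al. (2016) obtained polynomial time, building on Lovett and Zhang (2015). These results need no assumption on VC dimension, but their exponents grow polynomially in $1/\mu$ and $1/\nu$. The exponent in Theorem 1.6 depends only on $d$.

**Borrowed ideas** Writing a vector as a majority of $O(d^*)$ others, by minimax and sampling, is the idea of Moran and Yehudayoff (2016); see also Bays et al. (2021). Our exchange lemma is the counting argument of Hu et al. (2017), stated for a prescribed subset. Merging nets along a binary counter is the merge-and-reduce method (Bentley and Saxe 1980; Matoušek 1995). The potentials come from online learning (Littlestone 1988; Littlestone and Warmuth 1994; Auer and Long 1999). Proposition 1.2 uses the polynomial cover-free families of Kautz and Singleton (1964).

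### 1.5 Organization

Section 2 bounds the cost at logarithmic width. Section 3 makes the width independent of $k$ and bounds the depth. Section 4 contains the lower bounds, and Sect. 5 the recovery algorithm.

## 2 Cheap PID graphs

A *subcube* is obtained by fixing some coordinates, and its *codimension* is their number. For a distribution $p$ on $[n]$, let $\mathsf{dist}_p(x,u)=p(\{i:x_i\ne u_i\})$. We use three classical facts.

- **Patterns** (Sauer 1972). For $m\ge d$, the set $V$ shows at most $(em/d)^d$ patterns on any set of at most $m$ coordinates.
- **Nets** (Haussler and Welzl 1987; Blumer et al. 1989). For every $p$, every $v\in V$ and every $0<\eta\le1/2$, there is a subcube $N\ni v$ of codimension $O((d/\eta)\log(1/\eta))$ such that $\mathsf{dist}_p(x,v)\le\eta$ for all $x\in N\cap V$.
- **Sampling** (Vapnik and Chervonenkis 1971). There is an integer $D=O(d^*)$ such that, for any distribution on $V$, with probability at least $3/4$ the average of $D$ independent samples is within $1/8$ of its expectation in every coordinate.

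### 2.1 The best PIDs of a given width

Fix $w$. Consider the equations
$$c(v)=1+\min_{|S|\le w}\ \sum_{u\in I(v,S)\setminus\{v\}}c(u),\qquad\qquad \rho(v)=\min_{|S|\le w}\ \max_{u\in I(v,S)\setminus\{v\}}\big(1+\rho(u)\big),\tag{2.1}$$
where an empty maximum is 0. Start from the constant function $\infty$ and apply the right-hand side repeatedly. The iterates decrease in $\mathbb N\cup\{\infty\}$, so they stabilize. From now on $c$ and $\rho$ denote the resulting solutions.

If $c$ is finite everywhere, let $S_v$ attain the minimum for $v$. Then $c$ strictly decreases along edges, so we get a PID graph, and its cost is $\max c$. Likewise a finite $\rho$ gives a PID graph of depth $\max\rho$. It therefore suffices to bound $c$ and $\rho$.

The two can be bounded separately. Taking the union of the two PIDs of each vector intersects the edge sets and at most adds the widths.

A *height function* is a map $r:V\to[0,\infty]$. When $r$ is understood, we write
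$$V_t=\{v:r(v)\ge t\},\qquad V_{>t}=\{v:r(v)>t\}.$$
In particular $V_t=V$ for $t\le0$.

### 2.2 Rare imposters

Let $\lambda$ be a distribution on $V$. We measure how well $u\in V$ can be separated from $\lambda$ by
$$\beta(u)=\min_p\ \lambda\big(\{x:\mathsf{dist}_p(x,u)\le1/4\}\big).$$
The following lemma says that few vectors are hard to separate.

**Lemma 2.1** *There is an integer $16\le A\le O(d^*)$ such that, for every $\lambda$, at most one $u\in V$ has $\beta(u)>1/2$, and*
$$\sum_{u:\ \beta(u)\le1/2}\beta(u)^A<\frac12 .$$

*Proof* If $u$ and $u'$ differ in coordinate $i$, the point mass on $i$ shows that $\beta(u)+\beta(u')\le1$. This proves the first statement.

Let $R\ge2$ be an integer and suppose $\beta(u)\ge1/R$. For every $p$, conditioning $\lambda$ on $\{x:\mathsf{dist}_p(x,u)\le1/4\}$ gives a distribution that is at most $R\lambda$ pointwise and has expected distance at most $1/4$ from $u$. By the minimax theorem, a single distribution $\lambda_u\le R\lambda$ satisfies $\Pr_{x\sim\lambda_u}[x_i\neq u_i]\le1/4$ for all $i$.

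Draw $8RD$ independent samples from $\lambda$, and accept each sample $x$ with probability $\lambda_u(x)/(R\lambda(x))$. The number accepted is binomial with mean $8D$. By Chebyshev's inequality it is at least $D$ with probability at least $3/4$. The accepted samples are independent draws from $\lambda_u$. So by the sampling fact, with probability at least $1/2$, the vector $u$ is the coordinatewise strict majority of some $D$ of the $8RD$ samples.

There are at most $\binom{8RD}{D}$ such majorities. Taking expectations,
$$|\{u:\beta(u)\ge1/R\}|\le2\binom{8RD}{D}\le2(8eR)^D\le R^{7D}.$$
Hence for $j\ge1$, at most $2^{7D(j+1)}\le2^{14Dj}$ vectors have $2^{-j-1}<\beta(u)\le2^{-j}$. With $A=14D+2$, the sum is at most $\sum_{j\ge1}4^{-j}=1/3$. □

When bounding cost we always use the height function $r=(\log c)/A$.

**Lemma 2.2** *Let $t>0$, let $Q$ be a subcube of codimension less than $w$ that meets $V_t$, and let $\lambda$ be positive on $Q\cap V$. Then there are $g\ge1$, a vector $u\in Q\cap V_{t-g}$ and a distribution $p$ with*
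$$\lambda\big(\{x:\mathsf{dist}_p(x,u)\le1/4\}\big)=2^{-g}.$$

*Proof* Let $v\in Q\cap V_t$, and let $S$ be the set of coordinates fixed by $Q$. If some vector other than $v$ has $\beta>1/2$, add to $S$ a coordinate that separates it from $v$. Now every $u\in I(v,S)\setminus\{v\}$ has $0<\beta(u)\le1/2$. Since $c(v)\ge2$, equation (2.1) gives
$$\sum_{u\in I(v,S)\setminus\{v\}}c(u)\ \ge\ c(v)-1\ \ge\ 2^{At}/2 .$$
By Lemma 2.1, one of these $u$ has $c(u)\ge2^{At}\beta(u)^A$. Take $g=\log(1/\beta(u))$. □

### 2.3 Logarithmic width

We shall use twice the inequality
$$2^{-g}+(1-2^{-g})\,4^{-g}\le\tfrac54\,2^{-g}\le2^{-g/2}\qquad(g\ge1).\tag{2.2}$$

**Claim 2.3** *For $w=\lfloor12\log k\rfloor+1$ we have $c\le k^{2A}$.*

*Proof* Suppose $V_T\neq\emptyset$, with $T$ finite. We maintain a number $t$ and a subcube $Q$ meeting $V_t$ such that
$$\operatorname{codim}Q\le6(T-t),\qquad |Q\cap V|\le k\,2^{-(T-t)/2}.$$
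Initially $t=T$ and $Q$ is the whole cube. The second inequality implies $T-t\le2\log k$, so $\operatorname{codim}Q<w$ throughout.

While $t>0$, apply Lemma 2.2 with $\lambda$ uniform on $Q\cap V$. Draw $\lceil5g\rceil\le6g$ coordinates from $p$ and fix them as in $u$. A vector at distance more than $1/4$ from $u$ survives with probability at most $(3/4)^{5g}\le4^{-g}$. By (2.2), some outcome leaves at most a $2^{-g/2}$ fraction of $Q\cap V$. Take this outcome and replace $t$ by $t-g$.

Eventually $t\le0$, and so $T\le2\log k$. □

## 3 Narrow PID graphs

We now carry out the descent with a number of coordinates that depends only on $d$. We describe the exact exchange, prove a general descent lemma, and apply it once to cost and once to depth.

### 3.1 Exchanging coordinates

Call a set of vectors *$m$-thin* if it shows at most $(3/2)^m$ patterns on every set of at most $m$ coordinates. A 1-thin set has at most one element. Every subset of $V$ is $8d$-thin, because $8e<(3/2)^8$.

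**Lemma 3.1** (Exchange) *Let $m\ge2$, let $U$ be $m$-thin, and let $Y$ be a subcube. Suppose $X\subseteq U\cap Y$ is not $(m-1)$-thin. Then there is a subcube $Y'$ that meets $X$, with*
$$U\cap Y'\subseteq Y\qquad\text{and}\qquad\operatorname{codim}Y'\le\tfrac12\operatorname{codim}Y+m .$$

*Proof* Let $Z$ be a set of at most $m-1$ coordinates on which $X$ shows $y>(3/2)^{m-1}$ patterns. For a coordinate $i$ fixed by $Y$, call one of these patterns *ambiguous at $i$* if some vector of $U$ has this pattern and violates $Y$ at $i$.

If $a_i$ patterns are ambiguous at $i$, then $U$ shows at least $y+a_i$ patterns on $Z\cup\{i\}$. So $a_i\le(3/2)^m-y<y/2$. By averaging, some pattern is ambiguous at no more than half of the coordinates fixed by $Y$. Let $Y'$ fix this pattern on $Z$, and fix its ambiguous coordinates as $Y$ does. □

### 3.2 The descent lemma

The history of a descent is kept in a *record*, which is a function $H:[n]\times\{0,1\}\to[0,\infty)$. Let $|H|$ be its total weight, and put
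$$\mathsf{agr}(H,x)=\sum_iH(i,x_i),\qquad\mathsf{err}(H,x)=|H|-\mathsf{agr}(H,x).$$

Let $r$ be a height function, and let $\mathcal H$ be a set of records that contains the zero record. Call $(r,\mathcal H)$ *$W$-mobile* if the following holds. Whenever $H\in\mathcal H$, $t>0$, and a subcube $Q$ of codimension at most $W$ meets $V_t$, there are a record $F$ and a vector $u$ with
$$|F|\ge1,\qquad u\in Q\cap V_{t-|F|},\qquad\mathsf{err}(F,u)=0,\qquad H+F\in\mathcal H .$$
We call this a *move inside $Q$*. A move respects only $W$ coordinates of the past. Nevertheless, an arbitrarily long descent can respect almost all of its past.

**Lemma 3.2** (Descent) *For $0<\delta\le1/2$ there is $W=W(d,\delta)=O(d^3\delta^{-1}\log^3(d/\delta))$ with the following property. If $(r,\mathcal H)$ is $W$-mobile and $V_T\ne\emptyset$ for some $0<T<\infty$, then there are $T'\ge T$, $H\in\mathcal H$ and $u\in V$ with*
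$$|H|\ge(1-\delta)T'\qquad\text{and}\qquad\mathsf{err}(H,u)\le\delta T'.$$

We first fix parameters. Let
$$\varepsilon=\frac{\delta}{24d},\qquad j=\lceil\log(1/\varepsilon)\rceil,\qquad\eta=\frac{\varepsilon}{j+2}.$$
Apply the net fact with $p(i)$ proportional to $H(i,0)+H(i,1)$. It gives an integer $\ell=O((d/\eta)\log(1/\eta))$ such that, for every record $H$ and every $v\in V$, some subcube $N\ni v$ of codimension at most $\ell$ satisfies
$$\mathsf{agr}(H,x)\ge\mathsf{agr}(H,v)-\eta|H|\qquad\text{for all }x\in N\cap V.$$
We call $N$ a *lock* for $H$ at $v$, and call the right-hand side its *guarantee*. Put
$$s=(j+1)\ell+16d,\qquad b=s+(j+2)\ell,\qquad W=8db.$$
Since $\ell=O(d^2j^2/\delta)$, this $W$ has the stated size.

**Claim 3.3** *Let $(r,\mathcal H)$ be $W$-mobile, $H_0\in\mathcal H$, $1\le m\le8d$ and $0\le\theta<t$. Let $Q$ be a subcube of codimension at most $W-mb$ that meets $V_t$, and suppose $U=Q\cap V_{>\theta}$ is $m$-thin. Then there are $t'\le\theta$, a vector $u\in Q\cap V_{t'}$ and a record $H$ with*
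$$H_0+H\in\mathcal H,\qquad|H|\le t-t',\qquad\mathsf{agr}(H,u)\ge(1-3m\varepsilon)(t-t').$$

Lemma 3.2 is the case $m=8d$, $Q=\{0,1\}^n$, $H_0=0$, $\theta=0$ and $t=T$, with $T'=T-t'$.

*Proof* We use induction on $m$.

**The case $m=1$.** Here $U=\{v\}$. Start with $H=0$, and keep $H_0+H\in\mathcal H$ and $\mathsf{err}(H,v)=0$. At height $t-|H|$, make a move inside the intersection of $Q$ with a lock for $H$ at $v$. This gives $F$ and $u$.

If $t-|H+F|>\theta$, then $u=v$, and we continue with $H+F$. Otherwise we stop with $t'=t-|H+F|$, and the lock gives $\mathsf{agr}(H+F,u)\ge(1-\eta)|H+F|$. The process stops because $|F|\ge1$ in each move.

**The case $m>1$.** Put $a=1-3(m-1)\varepsilon$. We run a procedure that is divided into *phases*. Its state consists of:

- the current height $\tau$, and the height $\sigma$ at which the current phase began;
- a *settled* record $K$, and a subcube $Y$ of codimension at most $s$;
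- a *pending* record $P$, split into at most $j+1$ *blocks*, each with a lock;
- a vector $v\in Q\cap Y\cap N\cap V_\tau$, where $N$ is the intersection of these locks.

Write $h=\sigma-\tau$. At the start of each round we shall have $\tau>\theta$, $H_0+K+P\in\mathcal H$, and
$$|K|\le t-\sigma,\qquad\mathsf{agr}(K,x)\ge(a-2\varepsilon)(t-\sigma)\quad\text{for all }x\in U\cap Y,\tag{3.1}$$
$$|P|\le h,\qquad\mathsf{agr}(P,x)\ge(a-\varepsilon)h\quad\text{for all }x\in V\cap N.\tag{3.2}$$

***Descent procedure***

**Initialize:** Set $\sigma=\tau=t$, $K=P=0$ and $Y=N=\{0,1\}^n$, and pick $v\in Q\cap V_t$.

**Iterate:** Let $N'$ be a lock for $K+P$ at $v$. Put
$$C=Q\cap Y\cap N\cap N',\qquad\theta'=\max\{\theta,\ \tau-\varepsilon h\},\qquad X=C\cap V_{>\theta'}.$$
The subcube $C$ contains $v$ and has codimension at most $W-(m-1)b$. If $h=0$ or $X$ is $(m-1)$-thin, advance. Otherwise settle.

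**Advance:** If $h=0$, make one move inside $C$ at height $\tau$. If $h>0$, apply the claim for $m-1$ to the subcube $C$ and the heights $\theta'<\tau$. In both cases the starting record is $H_0+K+P$. We obtain $\tau'<\tau$, a vector $u\in C\cap V_{\tau'}$ and a record $F$ with $H_0+K+P+F\in\mathcal H$ and
$$|F|\le\tau-\tau',\qquad\mathsf{agr}(F,u)\ge a(\tau-\tau').$$
If $\tau'\le\theta$, output $\tau'$, $u$ and $K+P+F$. Otherwise replace $\tau,v,P$ by $\tau',u,P+F$, and update the blocks as described below.

**Settle:** Apply Lemma 3.1 to $U$, the subcube $Y\cap N$ and the set $X$. This gives $Y'$ of codimension at most $(s+(j+1)\ell)/2+8d=s$. Replace $Y$ by $Y'$, $v$ by a vector of $X\cap Y'$, and $K$ by $K+P$. Begin a new phase, with $P=0$, no locks, and $\sigma=\tau=\theta'$. If $\theta'=\theta$, output $\theta$, $v$ and $K$.

*Updating the blocks.* Consider the $i$th advance of a phase. If $2^j$ divides $i$, merge all of $P$ into one block; call this a *full merge*. Otherwise let $2^f$ be the largest power of two dividing $i$, and make one block from the records of the last $2^f$ advances. This merges $F$ with the last $f$ blocks.

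The new block gets a lock at $u$. The other blocks keep their locks, which contain $u$ because $u\in C$. There is at most one block from a full merge, and one for each nonzero binary digit of $i\bmod2^j$. So there are at most $j+1$ blocks.

*Invariant (3.2).* The vector $u$ lies in the locks of the blocks being merged. Hence an advance increases the sum of the guarantees by at least $a(\tau-\tau')$, minus $\eta$ times the weight of the new block. It remains to bound the total weight of all blocks formed so far in the phase.

For each $f<j$, the blocks made from $2^f$ advances use disjoint sets of advances, so their total weight is at most $h$. Next, consider an advance with $h>0$ that does not end the procedure. It has $\theta<\tau'\le\theta'$, so $\theta'=\tau-\varepsilon h$, and it multiplies $h$ by at least $1+\varepsilon$. Since $(1+\varepsilon)^{2^j}\ge2$, the value of $h$ at least doubles between full merges. Their total weight is therefore at most $2h$.

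So the guarantees sum to at least $ah-\eta(j+2)h=(a-\varepsilon)h$, as required.

*Invariant (3.1).* Only settling affects it. Every $x\in U\cap Y'$ lies in the old $Y\cap N$, so both old invariants apply to $x$. The value of $\sigma$ falls by at least $h$ and at most $(1+\varepsilon)h$. Since $(a-2\varepsilon)(1+\varepsilon)\le a-\varepsilon$, the invariant is preserved.

*Termination and output.* The first round of a phase lowers $\tau$ by at least 1. Every later round of the phase has $h\ge1$, so it ends the procedure or lowers $\tau$ by at least $\varepsilon$. Thus the procedure ends.

If it ends by settling, (3.1) gives the claim. Suppose it ends by advancing. Then $v\in U\cap Y\cap N$, so $\mathsf{agr}(K+P,v)\ge(a-2\varepsilon)(t-\tau)$. Since $u\in N'$,
$$\mathsf{agr}(K+P+F,u)\ge(a-3\varepsilon)(t-\tau)+a(\tau-\tau')\ge(1-3m\varepsilon)(t-\tau').$$
Also $|K+P+F|\le t-\tau'$. □

### 3.3 Bounding the cost

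**Claim 3.4** *For $w=W(d,1/34)+1$ we have $c\le k^{4A}$.*

*Proof* Let $r=(\log c)/A$ and $\delta=1/34$. Define
$$\Phi(H)=\sum_{x\in V}2^{-8\,\mathsf{err}(H,x)},\qquad\mathcal H=\{H:\Phi(H)\le k\,2^{-|H|/2}\}.$$
To make a move from $H$ inside $Q$, apply Lemma 2.2 with $\lambda(x)$ proportional to $2^{-8\,\mathsf{err}(H,x)}$. Let $F$ put weight $g\,p(i)$ on $(i,u_i)$ for each $i$. Then $|F|=g$ and $\mathsf{err}(F,x)=g\,\mathsf{dist}_p(x,u)$. By (2.2),
$$\Phi(H+F)/\Phi(H)\le2^{-g}+(1-2^{-g})\,4^{-g}\le2^{-g/2}.$$
So $(r,\mathcal H)$ is $W$-mobile. If $V_T\ne\emptyset$ with $0<T<\infty$, Lemma 3.2 gives
$$2^{-8\delta T'}\le\Phi(H)\le k\,2^{-(1-\delta)T'/2}.$$
Hence $T\le T'\le4\log k$. □

### 3.4 Bounding the depth

Now take $r=\rho$. By (2.1), if $v\in V_t$ with $t>0$, then every set of at most $w$ coordinates leaves $v$ an imposter in $V_{t-1}$. We also use the following immediate property of the Littlestone dimension: if a coordinate splits a set into two nonempty parts, one part has smaller dimension than the set.

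*Proof of Theorem 1.3* Let $\delta=1/(4M\log M)$ and $w=W(d,\delta)+M$. For nonempty $U\subseteq V$, let $\omega(U)$ be either $|U|$ throughout or $M^{L(U)}$ throughout, where $L(U)$ is the Littlestone dimension of $U$. Put $\omega(\emptyset)=0$. For both choices, splitting a set by a coordinate multiplies the total of $\omega$ by at most $1+1/M$.

The *cells* of a record $H$ are the classes of vectors of $V$ that agree on all coordinates carrying weight in $H$. The function $\mathsf{err}(H,\cdot)$ is constant on each cell. Define
$$\Phi(H)=\sum_{\text{cells }U}\omega(U)\,M^{-M\,\mathsf{err}(H,U)},\qquad\mathcal H=\{H:\Phi(H)\le\omega(V)(6/M)^{|H|}\}.$$

We check mobility. Let $v\in Q\cap V_t$. For $a=1,\dots,M$ in turn, choose $u_a\in Q\cap V_{t-1}$ that differs from $v$ but agrees with it on $i_1,\dots,i_{a-1}$. Let $i_a$ be a coordinate where they differ. The vectors $u_a$ have distinct patterns on $J=\{i_1,\dots,i_M\}$. Let $F_a$ put weight $1/M$ on $(i,(u_a)_i)$ for each $i\in J$, so that $|F_a|=1$.

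All the records $H+F_a$ have the same cells, obtained by splitting the cells of $H$ along $J$. On each new cell, $\mathsf{err}(F_a,\cdot)$ is zero for at most one $a$, and is at least $1/M$ for the others. Therefore
$$\sum_a\Phi(H+F_a)\le2\,(1+1/M)^M\,\Phi(H)\le6\,\Phi(H).$$
So $H+F_a\in\mathcal H$ for some $a$, which gives a move.

If $V_T\neq\emptyset$ with $0<T<\infty$, Lemma 3.2 gives $M^{-M\delta T'}\le\omega(V)(6/M)^{(1-\delta)T'}$. Thus
$$\log\omega(V)\ge T'\big(\log M-\log6-\delta(M+1)\log M\big)\ge T(\log M-3).$$
The two choices of $\omega$ give the two bounds on $\rho$. □

*Proof of Theorem 1.1* For width $O(d^3\log^3(2d))$, combine Claim 3.4 with Theorem 1.3 for $M=64$.

For width $O(\log k)$, combine Claim 2.3 with the fact that $\rho\le L\le\log k$ when $w=L$. To see this fact, let $Q$ have codimension at most $L$ and meet $V_t$, with $t\ge1$. Then $Q$ contains two vectors of $V_{t-1}$. Fix a coordinate on which they differ, choosing its value so that the Littlestone dimension of $Q\cap V$ drops. The new subcube meets $V_{t-1}$. If $V_{L+1}$ were nonempty we could do this $L+1$ times, which is impossible. □

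### 3.5 Quadratic width

To save width we replace records by plain counting. This loses a factor $O(A)$ at each level of thinness.

*Proof of Theorem 1.5* Let $\ell=O(d)$ be the codimension in the net fact for $\eta=1/4$. Put $s=\ell+16d$, $b=s+\ell$ and $w=8db$, and let $r=(\log c)/A$. All thresholds in this proof are integers. We need two observations.

(a) *If $t\ge1$ and a subcube $Q$ of codimension at most $w$ meets $V_t$, then $|Q\cap V_{t-a}|\ge2^a$ for some integer $a\ge1$.* Otherwise $Q\cap V_{t-1}$ is a single vector $v$, and the values of $c$ on the rest of $Q\cap V$ sum to at most
$$\sum_{a\ge2}2^a\,2^{A(t-a+1)}<2^{At}/2\le c(v)-1.$$
This contradicts (2.1).

(b) *If $X\subseteq U\subseteq V$ and $|X|\ge2$, then some subcube $N$ of codimension at most $\ell$ meets $X$ and has $|U\cap N|\le|X|^{-1/A}|U|$.* Indeed, apply Lemma 2.1 with $\lambda$ uniform on $U$. At least half of $X$ has $\beta\le1/2$, so some $u\in X$ has $\beta(u)^A<1/|X|$. Take a net at $u$ for the minimizing $p$.

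Let $\gamma_m=(8A)^{1-m}$. We prove the following by induction on $m\le8d$.

> Let $0\le\theta<t$, let $Q$ have codimension at most $w-mb$ and meet $V_t$, and let $U=Q\cap V_{>\theta}$ be $m$-thin. Then $|Q\cap V_{t'}|\ge2^{\gamma_m(t-t')}$ for some $t'\le\theta$.

For $m=1$ this follows from (a), since $|U|=1$. Let $m>1$ and $\gamma=\gamma_{m-1}$. We show by induction on $\tau>\theta$ that if $\operatorname{codim}Y\le s$ and $Q\cap Y$ meets $V_\tau$, then
$$|U\cap Y|\cdot|Q\cap V_{t'}|\ge2^{\gamma(\tau-t')/(4A)}\qquad\text{for some }t'\le\theta.\tag{3.3}$$
Taking $Y=\{0,1\}^n$ and $\tau=t$ then completes the step, because $U\subseteq Q\cap V_{t'}$.

Let $a\ge1$ be the largest integer with $|Q\cap Y\cap V_{\tau-a}|\ge2^{\gamma a/2}$. It exists by (a). If $\tau-2a\le\theta$, then (3.3) holds with $t'=\tau-2a$. Otherwise apply (b) to $Q\cap Y\cap V_{\tau-a}\subseteq U\cap Y$. We get $N$ such that $C=Q\cap Y\cap N$ meets $V_{\tau-a}$ and
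$$|U\cap Y\cap N|\le2^{-\gamma a/(2A)}\,|U\cap Y|.$$

The set $C\cap V_{>\tau-2a}$ is not $(m-1)$-thin. If it were, the statement for $m-1$ would give $a'\ge2a$ with $|C\cap V_{\tau-a'}|\ge2^{\gamma(a'-a)}\ge2^{\gamma a'/2}$, against the choice of $a$. So Lemma 3.1, applied to $Y\cap N$, gives $Y'$ of codimension at most $s$ such that $U\cap Y'\subseteq Y\cap N$ and $Q\cap Y'$ meets $V_{\tau-2a}$. Now (3.3) for $Y'$ and $\tau-2a$ implies (3.3) for $Y$ and $\tau$.

Finally take $m=8d$, $\theta=0$ and $Q=\{0,1\}^n$. Every integer $t$ with $V_t\neq\emptyset$ is then at most $(8A)^{8d-1}\log k$. Hence $c\le k^{(8A)^{8d}}$, and $A=O(2^d)$. □

## 4 Costly and deep populations

The cost bound is attained by populations in which many vectors share the same large groups of imposters.

*Proof of Proposition 1.2* Let $R=2^{d-1}$ and $T=R+1$, and let $q$ be a large prime. Take the complete tree of height $T$ in which the children of each internal node are indexed by the points of $\mathbb F_q^2$. A *curve* is the graph of a polynomial of degree less than $R$. There are $q^R$ curves, each has $q$ points, and two of them share at most $R-1$ points.

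Both vectors and coordinates are indexed by pairs of a node and a curve. The vector $(x,f)$ has a 1 in coordinate $(y,g)$ exactly when

- $(x,f)=(y,g)$, or
- $y$ is a proper ancestor of $x$, and the child of $y$ leading to $x$ lies on $g$.

The vectors are distinct. Given two, order them as $(x,f),(x',f')$ so that $x$ is not a proper ancestor of $x'$; then coordinate $(x,f)$ separates them. Their number is $k\le2q^{R+2T}\le q^{3T}$.

*VC dimension.* Coordinates at incomparable nodes have disjoint supports. If $y$ is a proper ancestor of $y'$, each coordinate at $y$ is constant on the support of each coordinate at $y'$. So a set of $m\ge2$ coordinates that shows all patterns sits at a single node.

Two fixed coordinates of this set are both 1 in $2^{m-2}$ patterns. Each such pattern is determined by a child lying on both curves. Hence $2^{m-2}\le R-1$, and $m\le d$.

*Cost.* Let $x$ be internal, let $v=(x,f)$, and let $|S|<q/R$. Say that a coordinate *spoils* a child $x'$ of $x$ on $f$ if it separates $v$ from some vector at $x'$.

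A coordinate $(x,g)$ with $g\ne f$ spoils at most $R-1$ of these children. A coordinate at a proper descendant of $x$ spoils at most one. No other coordinate spoils any. So some child on $f$ is not spoiled by $S$, and all $q^R$ vectors at that child are imposters of $v$.

Every PID graph of width less than $q/R$ therefore has cost at least $q^{RT}\ge k^{R/3}=k^{2^d/6}$. With $\gamma=1/(4T)$ we have $k^\gamma\le q^{3/4}<q/R$ for large $q$. □

*Proof of Proposition 1.4* For the first part, take the complete $(w+1)$-ary tree of height $T$. Use one coordinate for each non-root node, and represent each node by its path from the root. Supports of coordinates are nested or disjoint, so $d=1$. Each vector has at most $T$ ones, so $L\le T$. Also $k\le2(w+1)^T$.

A child differs from its parent only in its own coordinate. So any $w$ coordinates leave some child as an imposter, and the depth is at least $T$.

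For the second part, let $B=w+\lceil2^w(w+2)\ln k\rceil$. Divide $k$ vectors into $\lfloor k/B\rfloor$ ordered layers of size at least $B$. Give each vector $y$ its own coordinate. This coordinate is 1 on $y$, is 0 on the other vectors in the same or higher layers, and is an independent random bit on each vector in a lower layer. These coordinates give a PID graph of width 1.

Fix $v$ outside the lowest layer, and a set $S$ of $w$ coordinates. At least $B-w$ vectors in the layer just below $v$ have their own coordinate outside $S$. Given $v$, each of them independently agrees with $v$ on $S$ with probability at least $2^{-w}$. The probability that none does is at most $k^{-w-2}$.

There are at most $k^{w+1}$ pairs $(v,S)$. So for some outcome, every PID graph of width at most $w$ has a path through all the layers. □

## 5 A recovery algorithm

We use the aggregation bound of Wigderson and Yehudayoff (2016, Lemma 3.1). Let $G$ be a PID graph and $f$ a real function on its vertices. Given each sum $\sum_{u\in I(v,S_v)}f(u)$ to within $\xi$, back substitution returns every value of $f$ to within $\xi\cdot\mathsf{cost}(G)$.

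Since $V$ is unknown, we first find a substitute that has no larger VC dimension and carries almost all the mass. Let $w\ge d+1$ be the width bound $O(d^3\log^3(2d))$ of Claim 3.4, and let $B=(n+1)^d$. By Sauer's lemma, populations of VC dimension at most $d$ have size at most $B$.

***Recovery algorithm***

**Estimation:** Estimate $\pi(Q)$ to within $\xi$, for every subcube $Q$ of codimension at most $w$.

**Candidates:** List the set $V'$ of vectors $x$ such that every subcube of codimension at most $d+1$ containing $x$ has estimate greater than $\xi$.

**Aggregation:** Build a PID graph for $V'$ from the first equation in (2.1), and apply back substitution to the estimates. Give weight zero to vectors outside $V'$.

*Proof of Theorem 1.6* Every pattern of $V'$ on at most $d+1$ coordinates is also a pattern of $V$. So $V'$ has VC dimension at most $d$. The same holds for the set of length-$i$ prefixes that pass the tests within the first $i$ coordinates. Hence $V'$ can be listed in polynomial time by extending prefixes.

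Each iteration of (2.1) takes polynomial time. The value at $v$ is final once the number of iterations exceeds the length of the longest path from $v$ in the final graph. So $|V'|$ iterations suffice.

Every vector of mass greater than $2\xi$ is in $V'$. Thus the mass outside $V'$ is at most $2\xi B$, and the estimates give every $\pi(Q\cap V')$ to within $3\xi B$. By Claim 3.4, the final error in each entry is at most $\xi B^{O(2^d)}$. It suffices to take $\xi=\alpha/B^{C2^d}$ for a large absolute constant $C$. This also leaves room to clip negative weights and renormalize.

It remains to estimate $\pi(Q)$. For a lossy sample, use $\mu^{-\operatorname{codim}Q}$ times the indicator that all coordinates fixed by $Q$ are visible and match $Q$. For a noisy sample, use the product over these coordinates of $(1\pm1/\nu)/2$, with plus for a match and minus for a mismatch.

Under $w$-wise independence both estimators are unbiased. Their absolute values are at most $\mu^{-w}$ and $\nu^{-w}$. Hoeffding's inequality and a union bound over at most $(2n+1)^w$ subcubes show that polynomially many samples suffice. □

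## 6 Future work

One gap remains in the width. We obtain the optimal exponent of the cost at width $\tilde O(d^3)$, and only a larger exponent at width $O(d^2)$. We do not know whether quadratic width allows cost $k^{O(d^*)}$, or depth $O(L)$ with an absolute constant. The extra factor arises because each of the $8d$ levels of thinness may lose only an $O(1/d)$ fraction of the record.

Proposition 1.2 counts paths, so it limits only error bounds that ignore cancellation. It would be interesting to find the best dependence on $d$ of the exponent in Theorem 1.6, over all recovery algorithms.
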